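# Compact Families of Subgradients of Compositions and Marginals of Convex Functions

Claude

*Autonomous unpublished manuscript*

Let $h$ be a proper convex lower semicontinuous function on a Banach space, and let $A$ be a continuous linear map into that space. Fitzpatrick and Simons showed that every subgradient of $h\circ A$ is a limit of functionals $A^*z^*$, where $z^*\in\partial h(z)$ and the product of $\|z^*\|$ with the distance from $z$ to the range of $A$ tends to zero. We consider a continuous family of subgradients, with continuous function values, indexed by a compact Hausdorff space $T$. We prove that it can be approximated in this way uniformly, by continuous maps into the graph of $\partial h$. For nondecreasing $\omega\ge1$, the factor $\omega(\|z^*\|)$ can always be inserted in the product if, and only if, $\int_1^\infty r^{-1}\omega(r)^{-1-n/2}\,dr=\infty$ for all integers $0\le n\le\dim T$. In particular, the critical power of the logarithm is $2/(2+\dim T)$. We deduce a sum rule in Banach spaces and prove the dual theorem for marginal functions. We also disprove the conjecture of Fitzpatrick and Simons on marginal functions and $\varepsilon$–enlargements.

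## 1. Introduction

Our starting point is the chain rule of Fitzpatrick and Simons, [6, Theorem 3.3]. Let $E$ be a locally convex space, $F$ a Banach space and $A\colon E\to F$ continuous and linear. Let $h$ be proper, convex and lower semicontinuous on $F$, with $h\circ A$ proper, and let $\mathcal C$ be a locally convex topology on $E^*$ whose dual is $E$. The rule needs no constraint qualification. It says that $x^*\in\partial(h\circ A)(x)$ exactly when some net $(z_\gamma,z_\gamma^*)$ in the graph $G(\partial h)$ satisfies $\|z_\gamma-Ax\|\to0$, $A^*z_\gamma^*\to x^*$ in $\mathcal C$, $\langle z_\gamma-Ax,z_\gamma^*\rangle\to0$ and

$$\operatorname{dist}(z_\gamma,A(E))\,\|z_\gamma^*\|\to0.\tag{1}$$

This result rests on the $\varepsilon$–subdifferential calculus of Hiriart-Urruty and Phelps [8], and is close to the limiting formulas of Penot [13] and Thibault [16, 17]. Later work includes that of Jules and Lassonde [9] on sums, and of Correa, Hantoute and Jourani [3] on approximate subdifferentials. Lassonde [10] obtains sum rules with a condition of the form (1) for nonconvex functions. As far as we know, the published rules all treat one subgradient at a time.

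We treat a whole family $(x(t),x^*(t))$, where $t$ ranges over a compact Hausdorff space $T$. We assume that $Ax(t)$, $x^*(t)$ and $h(Ax(t))$ depend continuously on $t$; these assumptions are necessary for our conclusion. We show that the $(z_\gamma,z^*_\gamma)$ can then be taken to be norm–continuous maps of $T$ into $G(\partial h)$, with all the limits uniform on $T$. At the same time, (1) can be strengthened to

$$\operatorname{dist}(z_\gamma,A(E))\,\|z_\gamma^*\|\,\omega(\|z_\gamma^*\|)\to0\quad\text{uniformly on }T,\tag{2}$$

for any nondecreasing $\omega\colon[0,\infty)\to[1,\infty)$ such that

$$\int_1^\infty\frac{dr}{r\,\omega(r)^{1+n/2}}=\infty\quad\text{for every integer $n$ with }0\le n\le\dim T.\tag{3}$$

Here $\dim T$ is the covering dimension. For each $T$, condition (3) is also necessary if the conclusion is to hold for all data.

For $n=0$, (3) is an Osgood condition, of the kind familiar from Zhong's form of Ekeland's principle [18]. Our concern is with what happens in positive dimension. Along a path one can gain the factor $(\log\|z_\gamma^*\|)^{2/3}$, and along a square the factor $(\log\|z_\gamma^*\|)^{1/2}$, but in general no higher powers. The factor $\log\log\|z^*_\gamma\|$ can be gained on every compact space.

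Section 2 collects the tools that we need on continuous selections. Section 3 contains the main estimate, Theorem 3.2, which is a version of the Brøndsted–Rockafellar theorem [2] in which the approximating points stay very close to a given subspace.

In Section 4, we prove the improved chain rule, Theorem 4.1. In Section 5, we show by a finite–dimensional construction that (3) cannot be weakened. Section 6 passes to sums of functions on a Banach space.

Section 7 is the counterpart of Section 4 for marginal functions, and strengthens [6, Theorem 6.2]. Finally, Section 8 gives a counterexample in the plane to [6, Conjecture 6.3].

## 2. Continuous approximation in Banach spaces

Vector spaces are real and locally convex spaces are Hausdorff. As in [6], $\mathcal{PCLSC}(F)$ denotes the set of proper convex lower semicontinuous functions on $F$.

Throughout, $T$ is a nonempty compact Hausdorff space. Unless another topology is named, continuity of a map $v$ from $T$ into a Banach space refers to the norm, and we write

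$$\|v\|_T:=\max_{t\in T}\|v(t)\|,\qquad \operatorname{dist}_T(v,L):=\max_{t\in T}\operatorname{dist}(v(t),L).$$

A relation between maps on $T$ in which $t$ is omitted is meant to hold at every point of $T$.

In order to deal with precompositions and marginals together, we work in this section and the next with Banach spaces $X$ and $Y$ such that *either $Y=X^*$ or $X=Y^*$*. A subset of $X$ is called *closed* if it is $w(X,Y)$–closed, and a function on $X$ is called *closed* if it is $w(X,Y)$–lower semicontinuous. Conjugates are taken in this duality.

Fix a proper convex closed function $h$ on $X$. By the Fenchel–Moreau theorem, $h^*$ is proper and has conjugate $h$. Put

$$\Phi(y,y^*):=h(y)+h^*(y^*)-\langle y,y^*\rangle\qquad((y,y^*)\in X\times Y).$$

Then $\Phi$ is nonnegative, convex in each variable and norm–lower semicontinuous. We write $G(\partial h)$ for its zero set, which is the usual graph of $\partial h$ when $Y=X^*$. If $\Phi(u,u^*)$ and $\Phi(v,v^*)$ are finite, expansion gives

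$$\Phi(u,u^*)+\Phi(v,v^*)+\langle v-u,v^*-u^*\rangle=\Phi(u,v^*)+\Phi(v,u^*)\ge0.\tag{4}$$

We claim no novelty for the methods of this section. Lemma 2.1 is the partition of unity argument of Michael [12], which also underlies the parametric variational principles of Georgiev [7] and Veselý [19]; see also [4]. Lemmas 2.2 and 2.3 combine it with the duality argument and the iteration of Marques Alves and Svaiter, [11, Theorems 3.1 and 3.4].

**Lemma 2.1.** *Let $D$ be a convex subset of a normed space, and let $\Psi\colon T\times D\to\mathbb R$ be continuous in the first variable and convex in the second. Suppose that $\inf_D\Psi(t,\cdot)<0$ for all $t\in T$. Then there is a continuous $\xi\colon T\to D$ such that $\Psi(t,\xi(t))<0$ for all $t\in T$.*

**Proof.** There are finitely many $\xi_i\in D$ such that the open sets $\{t:\Psi(t,\xi_i)<0\}$ cover $T$. Take a partition of unity $(\lambda_i)$ subordinate to this cover, and put $\xi:=\sum_i\lambda_i\xi_i$. □

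**Lemma 2.2.** *Let $c\colon X\to\mathbb R$ be convex and closed, with $c$ and $c^*$ bounded on bounded sets. Let $(u,u^*)\colon T\to X\times Y$ be continuous and $\sigma>0$. Then there is a continuous $(v,v^*)\colon T\to X\times Y$ such that*

$$\Phi(v,v^*)\le\sigma,\qquad c(v-u)+c^*(u^*-v^*)\le\Phi(u,u^*)+\sigma,\tag{5}$$

$$h(v)-\langle v,u^*\rangle+c(v-u)\le\inf_{y\in X}\big[h(y)-\langle y,u^*\rangle+c(y-u)\big]+\sigma.\tag{6}$$

**Proof.** Both $c$ and $c^*$ are continuous. For $(y,y^*)\in D:=\operatorname{dom}h\times\operatorname{dom}h^*$, and with $(u,u^*)$ evaluated at $t$, put

$$\begin{aligned}\Psi(t,y,y^*)&:=\Phi(y,y^*)+\big[c(y-u)+c^*(u^*-y^*)-\langle y-u,u^*-y^*\rangle\big]\\&=\big[h(y)-\langle y,u^*\rangle+c(y-u)\big]+\big[h^*(y^*)+\langle u,u^*-y^*\rangle+c^*(u^*-y^*)\big].\end{aligned}$$

The first line is a sum of two nonnegative terms. The second shows that $\Psi$ is continuous in $t$ and convex in $(y,y^*)$.

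The Fenchel duality theorem [14] states that $\inf(\varphi+\psi)=-\inf[\varphi^*+\psi^*(-\,\cdot)]$ whenever $\varphi$ is proper and convex on a Banach space and $\psi$ is finite, convex and continuous. We apply it to the first bracket of the second line if $Y=X^*$, and to the second bracket if $X=Y^*$. In both cases we obtain $\inf_D\Psi(t,\cdot)=0$.

Lemma 2.1 now provides a continuous $(v,v^*)$ with $\Psi(t,v(t),v^*(t))<\sigma$. The first line and (4) give (5). Since $\Psi(t,v(t),v^*(t))<\Psi(t,y,v^*(t))+\sigma$ for all $y\in\operatorname{dom}h$, the second line gives (6). □

**Lemma 2.3.** *Let $\sigma>0$, and let $(u,u^*)\colon T\to X\times Y$ be continuous with $\Phi(u,u^*)\le\sigma$. Then there is a continuous $(z,z^*)\colon T\to G(\partial h)$ such that $\|z-u\|_T\le4\sqrt\sigma$ and $\|z^*-u^*\|_T\le4\sqrt\sigma$.*

**Proof.** Start from $(u_0,u_0^*):=(u,u^*)$ and use (5) repeatedly with $c=\frac12\|\cdot\|^2$. This gives continuous maps $(u_j,u_j^*)$ such that $\Phi(u_j,u_j^*)\le4^{-j}\sigma$ and

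$$\|u_{j+1}-u_j\|^2+\|u_{j+1}^*-u_j^*\|^2\le4^{1-j}\sigma.$$

They converge uniformly to a continuous map $(z,z^*)$ satisfying the stated bounds. By lower semicontinuity, $\Phi(z,z^*)=0$. □

## 3. Approximation near a subspace

Recall that $\dim T\le n$ means that every finite open cover of $T$ has a finite open refinement in which no point lies in more than $n+1$ members. If there is no such $n$, then $\dim T=\infty$.

A *weight* is a nondecreasing function $\omega\colon[0,\infty)\to[1,\infty)$. We call it *$T$–admissible* if (3) holds. For any $K>0$, the integral in (3) diverges exactly when $\sum_j\omega(K2^j)^{-1-n/2}=\infty$. In particular, if $\omega$ is $T$–admissible then so is $r\mapsto\omega(Kr)$.

The exponent $1+n/2$ comes from the next lemma. We write $|\cdot|$ for Euclidean norms.

**Lemma 3.1.** *Let $P\subset\mathbb R^N$ be a nonempty finite union of simplices of dimension at most $n$. Let $\varphi_1,\varphi_2,\ldots\colon\mathbb R^N\to[0,\infty)$ be continuous. Suppose that, for some $C>0$, we have $\sum_j\varphi_j\le C$ on $P$ and*

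$$\varphi_j(p+a)+\varphi_j(p-a)-2\varphi_j(p)\le C|a|^2\qquad(j\ge1,\ p,a\in\mathbb R^N).$$

*Then $\sum_j(\max_P\varphi_j)^{1+n/2}<\infty$.*

**Proof.** It is enough to consider a single simplex $P$. Let $\mu$ be normalized Lebesgue measure on $P$, and let $D\ge1$ be a bound for its diameter. Let $\varphi_j$ attain its maximum $m_j$ over $P$ at $p_j$. Suppose that $m_j>0$, and put $\rho_j:=(m_j/(2CD^2))^{1/2}\le1$.

If $p\in p_j+\rho_j(P-p_j)$ then, since $\varphi_j(2p-p_j)\ge0$,

$$m_j\le2\varphi_j(p)+C|p_j-p|^2\le2\varphi_j(p)+m_j/2.$$

So $\varphi_j\ge m_j/4$ on a subset of $P$ of measure at least $\rho_j^n$. Hence $m_j^{1+n/2}\le4(2CD^2)^{n/2}\int_P\varphi_j\,d\mu$, and we sum over $j$. □

In the next theorem, we penalize the distance to a subspace, as in [10], and use the monotonicity of the optimal value to choose the penalty parameter, in the spirit of Struwe's monotonicity trick [15]. The difficulty is that one parameter must serve for all $t\in T$. We overcome it by passing to the nerve of a cover and smoothing the penalty in finitely many directions, so that Lemma 3.1 applies.

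**Theorem 3.2.** *Let $L$ be a closed subspace of $X$, $\omega$ a $T$–admissible weight and $\delta,\varepsilon>0$. Let $(u,u^*)\colon T\to L\times Y$ be continuous with $\Phi(u,u^*)\le\delta^2$. Then there are a continuous $(z,z^*)\colon T\to G(\partial h)$ and a number $R\ge1$ such that*

$$\|z-u\|\le6\delta,\quad\|(z^*-u^*)|_L\|\le6\delta,\quad\|z^*\|\le R,\quad\operatorname{dist}(z,L)\,R\,\omega(R)\le\varepsilon.\tag{7}$$

**Proof.** *Reduction to a polyhedron.* Cover $T$ by nonempty open sets $O_1,\dots,O_N$, on each of which $u$ and $u^*$ have oscillation at most $\delta$. We can arrange that no point lies in more than $n+1$ of them, for some integer $n\le\dim T$. (If $\dim T=\infty$, take $n=N-1$.) Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be a subordinate partition of unity. Then $\lambda$ maps $T$ into the union $P$ of the faces of dimension at most $n$ of the standard simplex in $\mathbb R^N$.

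Let $(u_i,u_i^*)$ be a value of $(u,u^*)$ on $O_i$. Define linear maps $U\colon\mathbb R^N\to L$, $V\colon\mathbb R^N\to Y$ and $Q\colon X\to\mathbb R^N$ by

$$Up:=\sum_ip_iu_i,\qquad Vp:=\sum_ip_iu_i^*,\qquad Qy:=(\langle y,u_i^*\rangle)_{i=1}^N,$$

so that $\langle y,Vp\rangle=Qy\cdot p$. Put $\bar u:=U\lambda$ and $\bar u^*:=V\lambda$.

If $O_i$ meets $O_j$, then (4) gives $\Phi(u_i,u_j^*)+\Phi(u_j,u_i^*)\le6\delta^2$. By separate convexity, $\Phi(\bar u,\bar u^*)\le\sum_{i,j}\lambda_i\lambda_j\Phi(u_i,u_j^*)$. Hence

$$\|\bar u-u\|\le\delta,\qquad\|\bar u^*-u^*\|\le\delta,\qquad\Phi(\bar u,\bar u^*)\le3\delta^2.\tag{8}$$

*The penalties.* Choose $\eta>0$ with $\eta\|Q\|^2\le1$ and $\eta\|U\|^2\le1$. For $k>0$ and $y\in X$, let

$$c_k(y):=k\operatorname{dist}(y,L)+\tfrac12\inf_{a\in\mathbb R^N}\Big[\|y-Ua\|^2+\eta|Q(y-Ua)|^2+|a|^2/\eta\Big].$$

This function is convex. It is also closed. Indeed, $\operatorname{dist}(\cdot,L)$ is the supremum of those elements of the unit ball of $Y$ that vanish on $L$. Further, the bracket is jointly lower semicontinuous on $(X,w(X,Y))\times\mathbb R^N$, and $a$ is bounded on each of its sublevel sets.

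Using $|a|^2/\eta\ge\|Ua\|^2$ for the lower bound and $a=0$ for the upper bound, we get

$$\tfrac14\|y\|^2\le c_k(y)\le\|y\|^2+k\operatorname{dist}(y,L).\tag{9}$$

Since $\operatorname{dist}(y,L)$ vanishes on $L$ and is at most $\|y\|$, conjugation gives

$$\tfrac14\max\big\{\|y^*|_L\|,\ \|y^*\|-k\big\}^2\le c_k^*(y^*)\le\|y^*\|^2.\tag{10}$$

So Lemma 2.2 applies to $c_k$.

*The optimal values.* For $p\in\mathbb R^N$, put

$$e_k(p):=\inf_{y\in X}\big[h(y)-\langle y,Vp\rangle+c_k(y-Up)\big].$$

This is nondecreasing in $k$. From (9), the inequality $h\ge\langle\cdot,u_1^*\rangle-h^*(u_1^*)$ and the choice $y=u_1$, we obtain

$$\langle Up,u_1^*-Vp\rangle-h^*(u_1^*)-\|u_1^*-Vp\|^2\le e_k(p)\le h(u_1)-\langle u_1,Vp\rangle+\|u_1-Up\|^2.$$

Thus the $e_k$ are finite, and are bounded on $P$ uniformly in $k$.

Since $Up\in L$, the substitution $b=p+a$ gives

$$e_k(p)=\inf_{y\in X,\ b\in\mathbb R^N}\Big[h(y)+k\operatorname{dist}(y,L)+\tfrac12\|y-Ub\|^2+S(y,b,p)\Big],$$

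where

$$S(y,b,p):=-Qy\cdot p+\frac\eta2|Q(y-Ub)|^2+\frac1{2\eta}|b-p|^2.$$

Therefore $e_k(p)-|p|^2/(2\eta)$ is an infimum of affine functions of $p$, and so is concave.

On the other hand, put $r:=Q(y-Ub)$ and $a:=b-p$. Since $\|QU\|\le1/\eta$,

$$S=\Big[\frac\eta2|r|^2-r\cdot p\Big]+\Big[\frac{|a|^2}{2\eta}-QUa\cdot p\Big]-QUp\cdot p\ge-\frac{|p|^2}{2\eta}-\frac{|p|^2}{2\eta}-\frac{|p|^2}\eta.$$

So $S+2|p|^2/\eta$ is a nonnegative quadratic form in $(y,b,p)$, and hence is jointly convex. It follows that $e_k(p)+2|p|^2/\eta$ is convex. Consequently $e_k$ is continuous and, for all $k$, $p$ and $a$,

$$-4|a|^2/\eta\le e_k(p+a)+e_k(p-a)-2e_k(p)\le|a|^2/\eta.$$

*The choice of $k$.* We have verified the hypotheses of Lemma 3.1 for $\varphi_j:=e_{2^{j+1}}-e_{2^j}$. Writing $m_j:=\max_P\varphi_j$, we get $\sum_jm_j^{1+n/2}<\infty$. By admissibility, $\sum_j\omega(3\cdot2^j)^{-1-n/2}=\infty$, and so

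$$\liminf_j\,m_j\,\omega(3\cdot2^j)=0.$$

Fix $j\ge1$ such that $k:=2^j$ satisfies $k\ge\|u^*\|_T+6\delta$ and $3m_j\omega(3k)<\varepsilon$. Put $R:=3k$.

Let $0<\sigma\le\delta^2/16$, and let $(v,v^*)$ be given by Lemma 2.2 for $c_{2k}$ and $(\bar u,\bar u^*)$. By (5) and (8), $c_{2k}(v-\bar u)+c_{2k}^*(\bar u^*-v^*)\le4\delta^2$. Hence, by (9) and (10),

$$\|v-\bar u\|\le4\delta,\qquad\|(v^*-\bar u^*)|_L\|\le4\delta,\qquad\|v^*-\bar u^*\|\le2k+4\delta.$$

By (6),

$$e_k(\lambda)+k\operatorname{dist}(v,L)\le h(v)-\langle v,\bar u^*\rangle+c_{2k}(v-\bar u)\le e_{2k}(\lambda)+\sigma,$$

so that $k\operatorname{dist}(v,L)\le m_j+\sigma$.

Finally, Lemma 2.3 gives a continuous $(z,z^*)\colon T\to G(\partial h)$ whose components are within $4\sqrt\sigma\le\delta$ of $v$ and $v^*$. Together with (8), this yields the first three inequalities of (7). Moreover,

$$\operatorname{dist}(z,L)\,R\,\omega(R)\le3\big(m_j+\sigma+4k\sqrt\sigma\big)\omega(3k),$$

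which is less than $\varepsilon$ if $\sigma$ is small enough. □

To control pairings and function values as well, we renorm. For a single functional $u^*$, this device is used by Borwein [1] and in [6].

**Corollary 3.3.** *Let $L$, $\omega$, $\delta$ and $(u,u^*)$ be as in Theorem 3.2, with $\delta\le1$. For $y\in X$, put $|||y|||:=\|y\|+\max_{t\in T}|\langle y,u^*(t)\rangle|$. Then there is a continuous $(z,z^*)\colon T\to G(\partial h)$ such that, for all $s,t\in T$ and $y\in L$,*

$$\|z(t)-u(t)\|\le6\delta,\qquad|\langle y,z^*(t)-u^*(t)\rangle|\le6\delta\,|||y|||,\tag{11}$$

$$|\langle z(s)-u(s),z^*(t)\rangle|\le80\delta,\qquad|h(z(t))-h(u(t))|\le80\delta,\tag{12}$$

$$\operatorname{dist}_T(z,L)\,\|z^*\|_T\,\omega(\|z^*\|_T)\le\delta.\tag{13}$$

**Proof.** The new norm is equivalent to the old one and is closed. So, if we give $Y$ the polar norm, also written $|||\cdot|||$, one of $X$ and $Y$ is still isometrically the dual of the other. With $K:=1+\|u^*\|_T$, we have

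$$\|y\|\le|||y|||\le K\|y\|,\qquad\|y^*\|\le K\,|||y^*|||,\qquad|||u^*(t)|||\le1.$$

Apply Theorem 3.2 with the new norms, the weight $r\mapsto\omega(Kr)$ and $\varepsilon:=\delta/K$. This gives (11). It also gives (13), because $\|z^*\|_T\le KR$.

Now put $y:=z(s)-u(s)$ and $y^*:=z^*(t)-u^*(t)$. Let $d$ be the distance from $y$ to $L$ in the new norm. Then $d\le|||y|||\le6\delta$ and $Rd\le\delta$. For every $l\in L$, splitting $y$ as $(y-l)+l$ gives

$$|\langle y,y^*\rangle|\le(R+1)\,|||y-l|||+6\delta\big(|||y|||+|||y-l|||\big).$$

Taking the infimum over $l$, we get $|\langle y,y^*\rangle|\le2\delta+72\delta^2$. Since $|\langle y,u^*(t)\rangle|\le6\delta$, the first part of (12) follows. The second part follows from

$$-7\delta\le\langle z-u,u^*\rangle-\delta^2\le h(z)-h(u)\le\langle z-u,z^*\rangle.\qquad\square$$

## 4. Families of subgradients of precompositions

In this section, $E$ is a locally convex space, $F$ is a Banach space, $A\colon E\to F$ is continuous and linear, $h\in\mathcal{PCLSC}(F)$ and $h\circ A$ is proper. Further, $\mathcal C$ is any locally convex topology on $E^*$ whose dual is $E$.

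We use the following formula of Hiriart-Urruty and Phelps ([8, Theorem 3.1]; see also [6, Theorem 3.1]), in which $\partial_\varepsilon h(y)=\{y^*:\Phi(y,y^*)\le\varepsilon\}$. For all $x\in E$,

$$\partial(h\circ A)(x)=\bigcap_{\varepsilon>0}\overline{A^*\partial_\varepsilon h(Ax)}^{\ \mathcal C}.\tag{14}$$

Here is our main result. When $T$ is a point and $\omega=1$, it gives the net in [6, Theorem 3.3].

**Theorem 4.1.** *Let $\omega$ be a $T$–admissible weight. Let $x\colon T\to E$ and $x^*\colon T\to E^*$ be such that $Ax$ is continuous, $x^*$ is $\mathcal C$–continuous, and $h(Ax)$ is finite and continuous. Then (15) and (16) are equivalent:*

$$x^*(t)\in\partial(h\circ A)(x(t))\quad\text{for all }t\in T.\tag{15}$$

$$\left.\begin{array}{c}\text{Some net of continuous maps }(z_\gamma,z_\gamma^*)\colon T\to G(\partial h)\text{ satisfies}\\[2pt] \|z_\gamma(t)-Ax(t)\|\to0,\qquad A^*z_\gamma^*(t)\to x^*(t)\text{ in }\mathcal C,\\[2pt] h(z_\gamma(t))\to h(Ax(t)),\qquad\langle z_\gamma(s)-Ax(s),z_\gamma^*(t)\rangle\to0,\\[2pt] \text{all uniformly in }s,t\in T,\text{ and}\\[2pt] \operatorname{dist}_T(z_\gamma,A(E))\,\|z_\gamma^*\|_T\,\omega(\|z_\gamma^*\|_T)\to0.\end{array}\right\}\tag{16}$$

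**Proof.** ((16)⟹(15)) For $v\in E$ we have, at each point of $T$,

$$h(Av)\ge h(z_\gamma)+\langle v-x,A^*z_\gamma^*\rangle-\langle z_\gamma-Ax,z_\gamma^*\rangle.$$

The right side tends to $h(Ax)+\langle v-x,x^*\rangle$.

((15)⟹(16)) Let $q$ be a $\mathcal C$–continuous seminorm, and put $W:=\{v\in E:\langle v,\cdot\rangle\le q\}$. By the Hahn–Banach theorem, $q=\sup_{v\in W}\langle v,\cdot\rangle$. For $v\in W$ and $y^*\in F^*$ we have $|\langle Av,y^*\rangle|\le q(A^*y^*)$. So $A(W)$ is weakly bounded, and hence $M:=\sup_{v\in W}\|Av\|<\infty$. Put

$$M':=M+1+\max_{t\in T}q(x^*(t)).$$

Let $0<\delta\le1$, and define $\Psi$ on $T\times\operatorname{dom}h^*$ by

$$\Psi(t,y^*):=\max\big\{\Phi(Ax(t),y^*)-\delta^2,\ q(A^*y^*-x^*(t))-\delta\big\}.$$

This is continuous in $t$ and convex in $y^*$. By (14) and (15), each $\Psi(t,\cdot)$ takes a negative value. So Lemma 2.1 gives a continuous $u^*\colon T\to F^*$ such that $\Phi(Ax,u^*)<\delta^2$ and $q(A^*u^*-x^*)<\delta$.

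Apply Corollary 3.3 with $(X,Y):=(F,F^*)$, $L:=\overline{A(E)}$ and $u:=Ax$. For $v\in W$,

$$|||Av|||\le M+\max_{t\in T}q(A^*u^*(t))\le M'.$$

Hence (11) gives

$$q(A^*z^*-x^*)\le\sup_{v\in W}\langle Av,z^*-u^*\rangle+\delta\le(6M'+1)\delta.$$

By (11)–(13), the other four errors in (16) are at most $80\delta$. Since $M'$ does not depend on $\delta$, for each pair $\gamma=(q,j)$ with $j\ge1$ we can make all five errors less than $1/j$. Directing these pairs in the natural way gives the required net. □

**Remark 4.2.** The continuity assumptions are forced by (16), because $Ax$, $x^*$ and $h(Ax)$ are then uniform limits of continuous maps. Indeed, $A^*z_\gamma^*$ is $\mathcal C$–continuous since $q(A^*y^*)\le M\|y^*\|$, and

$$|h(z_\gamma(s))-h(z_\gamma(t))|\le\|z_\gamma^*\|_T\,\|z_\gamma(s)-z_\gamma(t)\|.$$

Suppose that $E$ is a Banach space, $x$ is continuous, $x^*$ is $\mathcal C$–continuous and (15) holds. Then $x^*(T)$ is bounded, and the same inequality for $h\circ A$ shows that $h(Ax)$ is automatically continuous. So $T$ can be any nonempty (norm $\times\ \mathcal C$)–compact subset of $G(\partial(h\circ A))$. If $E$ is reflexive and $\mathcal C$ is the norm topology, one seminorm $q$ suffices and the net is a sequence.

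## 5. The necessity of admissibility

We use the theorem on partitions, [5, Theorem 7.2.15]. It implies that, if $1\le n\le\dim T$, there are $n$ pairs $(C_i,C_i')$ of disjoint closed subsets of $T$ with the following property. *Any continuous functions $f_1,\dots,f_n\colon T\to\mathbb R$ with $f_i<0$ on $C_i$ and $f_i>0$ on $C_i'$ have a common zero.* (The zero set of $f_i$ is a partition between $C_i$ and $C_i'$.)

We will construct a convex function whose subgradients are too large along a certain curve. The property above will force every continuous approximation to meet that curve.

**Theorem 5.1.** *Let $\omega$ be a weight for which the integral in (3) converges for some integer $n$ with $0\le n\le\dim T$. Define $A\colon\mathbb R^n\to\mathbb R^n\times\mathbb R$ by $Aa:=(a,0)$. Then there are $h\in\mathcal{PCLSC}(\mathbb R^{n+1})$ with $h\circ A$ finite, a continuous $(x,x^*)\colon T\to G(\partial(h\circ A))$ and $\varepsilon>0$ with the following property. For every continuous $(z,z^*)\colon T\to G(\partial h)$ with $\|z-Ax\|_T<\varepsilon$, there is $t\in T$ such that*

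$$\operatorname{dist}(z(t),A(\mathbb R^n))\,|z^*(t)|\,\omega(|z^*(t)|)\ge1.\tag{17}$$

**Proof.** *The scales.* Put $\theta_j:=1/\omega(2^j)$. This sequence is nonincreasing and $\sum_j\theta_j^{1+n/2}<\infty$. Choose $J_1\ge1$ with $\theta_{J_1-1}\le1/16$, and define recursively

$$\alpha_m:=\theta_{J_m-1},\qquad\nu_m:=\lfloor(16\alpha_m)^{-1/2}\rfloor,\qquad J_{m+1}:=J_m+(\nu_m+1)^n.$$

Let $B_m$ be the block of integers $\{J_m,\dots,J_{m+1}-1\}$. We have $\nu_m\ge1$ and

$$16\alpha_m\le\nu_m^{-2}\le64\alpha_m.\tag{18}$$

If $\alpha_{m+1}\ge\alpha_m/2$, then

$$\sum_{j\in B_m}\theta_j^{1+n/2}\ge(16\alpha_m)^{-n/2}\alpha_{m+1}^{1+n/2}\ge32^{-n/2}\alpha_{m+1}.$$

Otherwise $\alpha_{m+1}\le\alpha_m-\alpha_{m+1}$. Summing over both cases, we see that $\sum_m\alpha_m<\infty$. By (18), the numbers

$$D_m:=\sum_{i>m}\frac1{2\nu_i^2}$$

are finite and positive, and decrease to $0$.

*The function.* Let $I:=[0,1]^n$. List the points of the grid $\{0,1/\nu_m,\dots,1\}^n$ without repetition as $v_j$ $(j\in B_m)$, so that consecutive points are at distance $1/\nu_m$, and the first and last points are corners of $I$. This is possible by induction on $n$, running through successive layers alternately forwards and backwards. By reflecting, we can make each list begin where the previous one ended.

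For $j\in B_m$ and $a\in\mathbb R^n$, put

$$\ell_j(a):=a\cdot v_j-\tfrac12|v_j|^2-D_m=\tfrac12|a|^2-\tfrac12|a-v_j|^2-D_m,$$

and define

$$h(a,b):=\sup_{j\ge J_1}\big[\ell_j(a)-2^jb\big].$$

Then $h\in\mathcal{PCLSC}(\mathbb R^{n+1})$, and $h(a,b)$ is finite exactly when $b\ge0$. Since $\nu_m\to\infty$ and $D_m\to0$,

$$h(a,0)=\max_{v\in I}\big[a\cdot v-\tfrac12|v|^2\big].$$

The maximum is attained at the point $\pi(a)$ of $I$ nearest to $a$. So $\pi(a)\in\partial(h\circ A)(a)$.

We claim that, for $z^*\in\partial h(a,b)$ and $j\ge J_1$,

$$\ell_i(a)<h(a,b)\ \text{ whenever }J_1\le i<j\quad\Longrightarrow\quad|z^*|\ge2^j.\tag{19}$$

Indeed, considering separately the indices $i\ge j$ and the finitely many indices $i<j$, we get $h(a,b+s)\le h(a,b)-2^js$ for small $s>0$. So the last coordinate of $z^*$ is at most $-2^j$.

When $b=0$, the hypothesis of (19) holds for every $j$, because every $D_m$ is positive. Thus $\partial h(a,b)\ne\emptyset$ only if $b>0$.

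*The curve.* Put $b_j:=2^{1-j}\theta_{j-1}$. These numbers decrease strictly to $0$. Let $\varepsilon:=b_{J_1}<1$. Define a continuous $\tau\colon(0,\varepsilon]\to I$ by $\tau(b_j):=v_j$ and affine interpolation. We will prove that

$$0<b\le\varepsilon\ \text{ and }\ z^*\in\partial h(\tau(b),b)\quad\Longrightarrow\quad b\,|z^*|\,\omega(|z^*|)\ge1.\tag{20}$$

Let $b_{j+1}\le b\le b_j$ with $j\in B_m$, and put $a:=\tau(b)$. If $j$ is the last element of $B_m$, then $a=v_j$. Otherwise $a$ lies on the edge $[v_j,v_{j+1}]$ of the $m$th grid. In both cases, some $j'\in\{j,j+1\}\cap B_m$ satisfies $|a-v_{j'}|\le1/(2\nu_m)$. By (18),

$$2^{j'}b\le2^{j+1}b_j=4\theta_{j-1}\le4\alpha_m\le\frac1{4\nu_m^2}.$$

Hence

$$h(a,b)\ge\ell_{j'}(a)-2^{j'}b\ge\tfrac12|a|^2-D_m-\frac3{8\nu_m^2}.$$

Now let $J_1\le i<j$. If $i\in B_m$, then $v_i$ is a point of the $m$th grid other than $v_j$ and $v_{j+1}$, so $|a-v_i|\ge1/\nu_m$. If $i\in B_{m'}$ with $m'<m$, then $D_{m'}\ge D_m+1/(2\nu_m^2)$. In either case,

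$$\ell_i(a)\le\tfrac12|a|^2-D_m-\frac1{2\nu_m^2}<h(a,b).$$

So (19) gives $|z^*|\ge2^j$. Therefore $b|z^*|\omega(|z^*|)\ge b_{j+1}2^j\omega(2^j)=1$, which proves (20).

*The family.* If $n=0$, then $\mathbb R^n=\{0\}$, and (20) already gives (17) for every $t$.

Let $n\ge1$, and take the pairs $(C_i,C_i')$ described before the theorem. By Urysohn's lemma, there is a continuous $x\colon T\to\mathbb R^n$ whose $i$th coordinate is $-1$ on $C_i$ and $2$ on $C_i'$. Put $x^*:=\pi\circ x$.

Let $(z,z^*)$ be as in the statement, and write $z(t)=(a(t),b(t))$. Then $0<b(t)<\varepsilon$, so $t\mapsto a(t)-\tau(b(t))$ is defined and continuous on $T$. Since $|a-x|<1$, its $i$th coordinate is negative on $C_i$ and positive on $C_i'$. It therefore vanishes at some $t$, and (20) gives (17). □

**Corollary 5.2.** *Fix $T$ and a weight $\omega$. The implication (15)⟹(16) holds for all $E,F,A,h,\mathcal C,x,x^*$ as in Theorem 4.1 if, and only if, $\omega$ is $T$–admissible. In particular:*

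(a) *For $\omega(r)=(\log(e+r))^p$ with $p\ge0$, it holds for all such data exactly when $p\le2/(2+\dim T)$. The bound is read as $0$ if $\dim T=\infty$.*

(b) *For $\omega(r)=\log\log(e^e+r)$, it holds for all such data and every $T$.*

**Proof.** Combine Theorems 4.1 and 5.1. For (a) and (b), substitute $s=\log r$ in (3). □

Note that (17) involves only one point of $T$. So, for an inadmissible weight, even the weaker condition (2) fails in general.

## 6. Passing to sums

We now apply Theorem 4.1 to a diagonal map. The separation of the summands in the proof is a uniform version of the argument for [6, Theorem 5.1(c)].

**Theorem 6.1.** *Let $E$ be a Banach space, $\mathcal C$ a locally convex topology on $E^*$ whose dual is $E$, and $\omega$ a $T$–admissible weight. Let $h_1,\dots,h_K\in\mathcal{PCLSC}(E)$ have a proper sum. Suppose that $x\colon T\to E$ is continuous, $x^*\colon T\to E^*$ is $\mathcal C$–continuous, and $x^*\in\partial(h_1+\dots+h_K)(x)$ on $T$. Then there are nets of continuous maps $(z_{k,\gamma},z_{k,\gamma}^*)\colon T\to G(\partial h_k)$ such that, uniformly on $T$, $\sum_kz^*_{k,\gamma}\to x^*$ in $\mathcal C$ and, for each $k$,*

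$$\|z_{k,\gamma}-x\|\to0,\qquad h_k(z_{k,\gamma})\to h_k(x),\qquad\langle z_{k,\gamma}-x,z_{k,\gamma}^*\rangle\to0.$$

*Moreover, with $R_\gamma:=\max_k\|z^*_{k,\gamma}\|_T$,*

$$\max_{i,k}\|z_{i,\gamma}-z_{k,\gamma}\|_T\,R_\gamma\,\omega(R_\gamma)\to0.$$

**Proof.** Give $F:=E^K$ the sum norm, so that $F^*$ has the maximum norm. Let $Av:=(v,\dots,v)$ and $h(y_1,\dots,y_K):=\sum_kh_k(y_k)$. Then $\|y_i-y_k\|\le\operatorname{dist}(y,A(E))$. Theorem 4.1 and Remark 4.2 give all the assertions, except that the limits for the function values and the pairings are obtained only after summing over $k$.

The functions $h_k\circ x$ are finite and lower semicontinuous, and their sum is continuous. So each of them is continuous. The lower semicontinuity of $h_k$ and the compactness of $T$ then give

$$\liminf_\gamma\ \min_{t\in T}\big[h_k(z_{k,\gamma}(t))-h_k(x(t))\big]\ge0.$$

Since the sum of these differences tends uniformly to $0$, so does each one. The same reasoning applies to the pairings, because $\langle z_{k,\gamma}-x,z^*_{k,\gamma}\rangle\ge h_k(z_{k,\gamma})-h_k(x)$. □

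## 7. Families of subgradients of marginal functions

Now let $E$ be a Banach space, $F$ a locally convex space and $A\colon E\to F$ continuous and linear. Let $f\in\mathcal{PCLSC}(E)$, with $f^*\circ A^*$ proper. The marginal function

$$f/A(y):=\inf\{f(x):Ax=y\}$$

is then proper and convex, and $(f/A)^*=f^*\circ A^*$; see [6, Lemma 2.4]. It is for the next theorem that we allowed the case $X=Y^*$ in Sections 2 and 3.

**Theorem 7.1.** *Let $\omega$ be a $T$–admissible weight. Let $y\colon T\to F$ and $y^*\colon T\to F^*$ be such that $y$ and $A^*y^*$ are continuous, and $f^*(A^*y^*)$ is finite and continuous. Then (21) and (22) are equivalent:*

$$y^*(t)\in\partial(f/A)(y(t))\quad\text{for all }t\in T.\tag{21}$$

$$\left.\begin{array}{c}\text{Some net of continuous maps }(z_\gamma,z_\gamma^*)\colon T\to G(\partial f)\text{ satisfies}\\[2pt] \|z_\gamma^*(t)-A^*y^*(t)\|\to0,\qquad Az_\gamma(t)\to y(t)\text{ in }F,\\[2pt] f^*(z^*_\gamma(t))\to f^*(A^*y^*(t)),\qquad\langle z_\gamma(t),z_\gamma^*(s)-A^*y^*(s)\rangle\to0,\\[2pt] \text{all uniformly in }s,t\in T,\text{ together with}\\[2pt] f(z_\gamma(t))\to f/A(y(t))\text{ for each }t\in T,\text{ and}\\[2pt] \operatorname{dist}_T(z^*_\gamma,(\ker A)^\perp)\,\|z_\gamma\|_T\,\omega(\|z_\gamma\|_T)\to0.\end{array}\right\}\tag{22}$$

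**Proof.** ((22)⟹(21)) The four uniform limits imply that, at each point of $T$,

$$f(z_\gamma)=\langle z_\gamma,z_\gamma^*-A^*y^*\rangle+\langle Az_\gamma,y^*\rangle-f^*(z_\gamma^*)\to\langle y,y^*\rangle-(f/A)^*(y^*).\tag{23}$$

So $f/A(y)+(f/A)^*(y^*)=\langle y,y^*\rangle$, which is (21).

((21)⟹(22)) Let $q$ be a continuous seminorm on $F$, and put

$$M':=\sup_{\|v\|\le1}q(Av)+1+\max_{t\in T}q(y(t)).$$

Let $0<\delta\le1$. By (21), for each $t$ there is $\xi\in A^{-1}y(t)$ such that

$$f(\xi)+f^*(A^*y^*(t))-\langle\xi,A^*y^*(t)\rangle<\delta^2.$$

As in the proof of Theorem 4.1, Lemma 2.1 gives a continuous $\xi\colon T\to\operatorname{dom}f$ that satisfies this inequality and $q(A\xi-y)<\delta$ throughout $T$.

Apply Corollary 3.3 with

$$(X,Y):=(E^*,E),\qquad h:=f^*,\qquad L:=(\ker A)^\perp,\qquad(u,u^*):=(A^*y^*,\xi).$$

Call the resulting map $(z^*,z)$, so that $(z,z^*)$ takes its values in $G(\partial f)$. If $v^*\in F^*$ and $v^*\le q$, then $A^*v^*\in L$ and $|||A^*v^*|||\le M'$. By (11) and the Hahn–Banach theorem, $q(Az-y)\le(6M'+1)\delta$.

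Together with (11)–(13), this produces a net satisfying the four uniform limits and the last limit in (22). The remaining limit follows from (21) and (23). □

**Remark 7.2.** Admissibility is necessary here too. In the construction of Theorem 5.1, let $f:=h^*$, and let $B\colon\mathbb R^{n+1}\to\mathbb R^n$ be the coordinate projection. For $j\in B_m$ we have $f(v_j,-2^j)\le\frac12|v_j|^2+D_m$.

Write $v\in I$ as a convex combination of the vertices of a cell of the $m$th grid, and let $m\to\infty$. This gives $f/B(v)\le\frac12|v|^2$. Since $(f/B)^*=h(\cdot,0)$, it follows that $a\in\partial(f/B)(\pi(a))$ for all $a$. So (21) holds for $B$ and $(y,y^*):=(x^*,x)$, while (17) excludes (22).

## 8. ε–enlargements and marginal functions

The $\varepsilon$–enlargement of $\partial f$ is defined by

$$(\partial f)^\varepsilon(x):=\big\{x^*:\langle z-x,z^*-x^*\rangle\ge-\varepsilon\text{ for all }(z,z^*)\in G(\partial f)\big\}.$$

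Fitzpatrick and Simons showed in [6, Theorem 4.2] that (14) remains true with $(\partial h)^\varepsilon$ in place of $\partial_\varepsilon h$. Their Conjecture 6.3 is the dual assertion that, under the standing assumptions of Section 7,

$$\partial(f/A)(y)=\bigcap_{\varepsilon>0}(A^*)^{-1}(\partial f)^\varepsilon(A^{-1}y)\qquad(y\in F).\tag{24}$$

This is false, even in finite dimensions.

**Example 8.1.** Let $E=\mathbb R^2$, $F=\mathbb R$ and $A(a,b):=a$. On the strip $[0,1]\times[0,\infty)$, put

$$f_m(a,b):=1-a^{1/m}-2^{-m}b,\qquad f:=\sup_{m\ge1}f_m,$$

and let $f:=\infty$ elsewhere. Then $f\in\mathcal{PCLSC}(\mathbb R^2)$. Letting $m\to\infty$ shows that $f\ge0$, and that $f(0,b)=1$ for all $b\ge0$. Also $f(1,0)=0$.

Thus $f^*(A^*0)=0$, so that $f^*\circ A^*$ is proper. Further, $f/A(0)=1>0=f/A(1)$, so that $0\notin\partial(f/A)(0)$.

We show that $0$ nevertheless belongs to the right side of (24) for $y=0$. If $0<a\le1$ and $s:=a^{1/(m+1)}$, then

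$$a^{1/(m+1)}-(a/2)^{1/m}=s\big(1-(s/2)^{1/m}\big)\le\frac{s\log(2/s)}m\le\frac1m.$$

The same bound is trivial for $a=0$.

Given $\varepsilon>0$, choose $\beta>0$ so large that $1/m-2^{-m-1}\beta\le\varepsilon/2$ for all $m\ge1$. Put $x:=(0,\beta)\in A^{-1}0$. For every $z=(a,b)$ in the strip and every $m$,

$$f_m\Big(\frac{z+x}2\Big)=f_{m+1}(z)+a^{1/(m+1)}-(a/2)^{1/m}-2^{-m-1}\beta\le f(z)+\frac\varepsilon2.$$

Hence, for all $(z,z^*)\in G(\partial f)$,

$$\tfrac12\langle x-z,z^*\rangle\le f\Big(\frac{z+x}2\Big)-f(z)\le\frac\varepsilon2.$$

This says that $A^*0=0\in(\partial f)^\varepsilon(x)$. Since $\varepsilon>0$ was arbitrary, (24) fails.
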